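# Device-carried Experience for Mobility-aware Sampling in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), an edge learns which devices to sample from gradient norms that were often observed at other edges. This experience can reach it through the cloud or on the moving devices themselves. In this work, we ask how much the cloud adds. We consider $M$ devices moving adversarially among edges of equal size $d$ and equal capacity, with a large total sampling budget $s$ per device. We measure normalized regret in sampling cost against the best fixed device scores of dynamic range $e^B$, where $B\ge\log s$. First, we show that the minimax regret without the cloud is $O((\min\{B^2,\log M\log^2B\}/s)^{1/3})$. With enough edges it is $\Omega((\min\{B^2,\log_dM,s\}/s)^{1/3})$. Next, we introduce CARE, an algorithm that stores one number per device and matches this lower bound up to a constant when $B^2\le\min\{\log_dM,s\}$. Finally, we locate the cloud period at which the logarithmic penalty over the static rate $s^{-1/3}$ disappears, for unrestricted scores, polylogarithmic $d$, and between $sd$ and $\mathrm{poly}(s)$ edges. The penalty remains if the budget per device between cloud aggregations is at least $s^{1/3}$. It falls to $O(\log\log s)$ if that budget is at most $s^{1/3-\gamma}$ for a fixed $\gamma>0$. The upper bounds other than CARE's are non-constructive.**

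## I. Introduction

In HFL, edges coordinate nearby devices and synchronize with the cloud every $T_g$ steps. An edge can hear only some of its devices in each step, so it samples them. If device $i$ has gradient norm $G_i$ and sampling probability $q_i$, the variance of the aggregated update is governed by the cost $\sum_iG_i^2/q_i$. The norms are unknown and must be learned from the sampled devices.

Zhang et al. [1] proposed MACH for this task when devices move. Each device keeps an experience buffer and derives a score from it, and each edge normalizes the scores of its current members. They also asked whether experience from different edges can be shared. Their architecture suggests a sharper question. *Mobility scatters experience over the edges, but it also transports experience between them. Is this transport enough, and how often must the cloud communicate to improve on it?*

Answering the question has two challenges. The first is that edges have no common history. An edge knows only what its visitors bring, and an adversary chooses the visitors. Regret analyses of adaptive sampling [2]–[4] assume one learner and a fixed set of devices. Matrix martingale inequalities [7] do not apply directly either, since an error that is centered for one edge may be predictable for another.

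The second challenge is to show that the cloud is ever needed. A score vector has only one unknown per device, and that unknown could travel with the device. A lower bound must force many edges to pay separately for the same discovery.

In this work, we address the first challenge with a concentration inequality that follows device trajectories. We address the second with a mobility pattern on a high-dimensional grid. Throughout, edges have equal size and capacity, $s$ is large, and $B\ge\log s$. The contributions are the following:

- We bound the minimax regret without the cloud. With at least $2^{17}d$ edges, the upper and lower bounds agree within a factor $O(\log\log M)$ whenever $d$ and $B$ are polylogarithmic in $M$. To our knowledge, these are the first regret bounds for sampling with device-carried experience.
- We design CARE (CArried Ratings at Edges). With this many edges and $B^2\le\min\{\log_dM,s\}$, its single number per device is as good as unlimited memory, up to a constant.
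- For unrestricted scores, polylogarithmic $d$ and between $sd$ and $\mathrm{poly}(s)$ edges, we show that the critical cloud period corresponds to $s^{1/3}$ samples per device, up to an arbitrarily small change in the exponent.

## II. Preliminaries

In this section, we describe the network and then the sampling problem. Logarithms without a base are natural. The constants $c,C,s_0>0$ are absolute unless stated otherwise, and are not optimized.

### A. Hierarchical Networks with Mobile Devices

There are $N$ edges and $M=Nd$ devices, with $d$ even. In step $t\in[T]$, the devices are partitioned into sets $\mathcal M_1^t,\dots,\mathcal M_N^t$ of size $d$. We call $(t,n)$ a *meeting*. Its *past* consists of the meetings that lead to it through a time-increasing chain in which consecutive meetings share a device.

Each edge has capacity $K\in[1,d/2]$. Put
$$\rho=d/K\ge2,\qquad s=T/\rho .$$
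Thus $s$ is the total sampling budget per device.

Devices and edges have unlimited memory and share a random seed. During a step, an edge exchanges messages only with its current members. After steps $T_g,2T_g,\dots$, the cloud merges all memories. Here $1\le T_g\le T$, and $T_g=T$ means that the cloud carries no experience.

### B. Device Sampling and Regret

In step $t$, the environment chooses the partition and the squared norms $y_i^t\in[0,1]$. It may use all earlier sampling probabilities and participation outcomes, but does not see the seed.

Each edge sees its members and chooses $q_i^t>0$ with $\sum_{i\in\mathcal M_n^t}q_i^t\le K$. Devices participate independently with probabilities $\min\{1,q_i^t\}$, and only participants report $y_i^t$. As in Remark 2 and Eq. (16) of [1], $q_i^t$ is a virtual probability that may exceed 1. For $K=1$, nothing is relaxed.

The normalized cost is
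$$\mathrm{Cost}(q)=\frac1{\rho MT}\sum_{t,i}\frac{y_i^t}{q_i^t}. \tag{1}$$
This is the sampling objective of [1], with realized norms in place of their bounds. Uniform sampling costs at most 1.

A score vector $\theta\in(0,\infty)^M$ prescribes $q_i^t=K\theta_i/\sum_{j\in\mathcal M_n^t}\theta_j$, and so
$$\mathrm{Cost}(\theta)=\frac1{dMT}\sum_{t,n}\ \sum_{i,j\in\mathcal M_n^t}y_i^t\,\frac{\theta_j}{\theta_i}. \tag{2}$$
Let $\Theta_B$ contain the scores with $\max\theta/\min\theta\le e^B$, where $B=\infty$ is allowed. The minimax regret is
$$R_B(T_g)=\inf_{\text{sampler}}\ \sup_{\text{environment}}\ \sup_{\theta\in\Theta_B}\mathbb E\,[\mathrm{Cost}(q)-\mathrm{Cost}(\theta)]\le1 .$$

## III. Sampling with Device-carried Experience

In this section, we first analyze $R_B(T_g)$ and then design CARE.

### A. Regret Analysis

We use the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [5, Corollary 3.3]. Its case $p=2$, followed by Jensen's inequality, gives a probability density $\beta_0$ on $\mathbb R$ such that all Hermitian $H_1,\dots,H_T$ satisfy
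$$\operatorname{tr}e^{\sum_tH_t}\le\int\beta_0(\tau)\,\big\|e^{(1+\mathrm i\tau)H_T/2}\cdots e^{(1+\mathrm i\tau)H_1/2}\big\|_F^2\,d\tau. \tag{3}$$
Garg et al. [6] used such an inequality to prove matrix concentration along expander walks. Our observation is that when each factor is block diagonal by meetings, a device's rows of the product depend only on the past that it carries.

**Lemma 1** (Concentration along Trajectories). *Let $X^1,\dots,X^T$ be random complex $M\times M$ matrices, where $X^t$ is block diagonal with blocks $X_n^t$ indexed by $\mathcal M_n^t$. Let the $\sigma$-field $\mathcal F_n^t$ determine $\mathcal M_n^t$, and the members and block of every meeting in the past of $(t,n)$. Suppose that, in operator norm,*
$$\mathbb E[X_n^t\mid\mathcal F_n^t]=0,\qquad \mathbb E[\|X_n^t\|^2\mid\mathcal F_n^t]\le v,\qquad\|X_n^t\|\le b .$$
*Then $\mathbb E\|\sum_tX^t\|\le2\sqrt{vT\log2M}+b\log2M$.*

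**Proof.** Let $\tilde X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, so that each device owns two coordinates and $\lambda_{\max}(\tilde X)=\|X\|$. Fix $\tau\in\mathbb R$ and $0<\eta\le1/b$. Set $U^0=I$ and $U^t=e^{(1+\mathrm i\tau)\eta\tilde X^t/2}U^{t-1}$.

A meeting only recombines the rows of its own members. By induction, the submatrix $U_n$ of rows of $U^{t-1}$ owned by $\mathcal M_n^t$ is therefore $\mathcal F_n^t$-measurable. Moreover,
$$\|U^t\|_F^2=\sum_n\operatorname{tr}\big(U_n^*e^{\eta\tilde X_n^t}U_n\big).$$
Condition the $n$-th term on $\mathcal F_n^t$, and use $e^H\preceq I+H+H^2$ for $\|H\|\le1$. This gives $\mathbb E\|U^t\|_F^2\le(1+\eta^2v)\,\mathbb E\|U^{t-1}\|_F^2$.

By (3), $\mathbb E\operatorname{tr}e^{\eta\sum_t\tilde X^t}\le2Me^{\eta^2vT}$. Hence $\mathbb E\|\sum_tX^t\|\le\eta^{-1}\log2M+\eta vT$. Take $\eta=\min\{1/b,\sqrt{\log(2M)/(vT)}\}$. ∎

**Theorem 1** (Regret without the Cloud). *Let $s\ge s_0$, $\log s\le B\le\infty$ and $\bar B=\min\{B,M\log s\}$. Then*
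$$R_B(T)\le C\left(\frac{\min\{B^2,\ \log M\log^2\bar B\}}{s}\right)^{1/3}. \tag{4}$$
*If also $N\ge2^{17}d$, then*
$$R_B(T)\ge c\left(\frac{\min\{B^2,\ \log_dM,\ s\}}{s}\right)^{1/3}. \tag{5}$$

**Proof.** The first term of (4) follows from Theorem 3, or from $R_B\le1$ if $B^2>s$. The second is proved in Appendix A, and (5) in Section IV. ∎

**Remark 1.** Together with $R_B\le1$, these bounds determine the regret up to a constant when $B^2\le\log_dM$. In general they determine it up to $O((\log d\log^2\bar B)^{1/3})$. The upper bound needs no mixing or connectivity of the trajectories, and no group of devices has to meet twice.

**Theorem 2** (Critical Cloud Period). *For $s\ge s_0$, $B\ge\log s$ and every $T_g$, we have $R_B(T_g)\ge cs^{-1/3}$. Further, fix $A\ge1$ and $\gamma\in(0,1/6]$, and let $M\le s^A$ and $s\ge s_0(A,\gamma)$.*

*(a) If $T_g\le\rho s^{1/3-\gamma}$, then $R_\infty(T_g)\le C_{A,\gamma}\,s^{-1/3}\log\log s$.*

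*(b) If $T_g\ge\rho s^{1/3}$ and $N\ge sd$, then $R_\infty(T_g)\ge c\,s^{-1/3}(\log_dM)^{1/3}$.*

**Proof.** Part (a) is proved in Appendix B, and the lower bounds in Section IV. ∎

**Remark 2.** By (4), the cloud never improves the minimax regret by more than a factor $O(\log(M\log s))$. Suppose that $d$ and $B$ are polylogarithmic in $s$, and that $sd\le N\le\mathrm{poly}(s)$. Since $R_B\le R_\infty$, a cloud as frequent as in (a) then improves the regret by a factor of exactly $(\log M)^{1/3+o(1)}$.

### B. Design of CARE

The distribution of a device's own norms does not determine a good score. Take four devices, $d=2$ and $K=1$. In each step, a fair coin selects one of two configurations:

- meetings $\{1,2\},\{3,4\}$ with $y=(1,0,0,1)$;
- meetings $\{1,4\},\{2,3\}$ with $y=(0,1,1,0)$.

All devices have the same distribution of norms. Scores based on its mean or maximum are uniform, and give $\sum_iy_i/q_i=4$. Scores with $\theta_1=\theta_4\gg\theta_2=\theta_3$ approach 3 on average.

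CARE therefore rates a device relative to the devices that it meets. Like the Elo rule, it is online gradient descent on logarithmic scores (see [9]).

**Algorithm 1: CARE.** The input is $\epsilon\in(0,1]$. Each device carries a rating $u_i$, initially 0. In every step, each edge does the following.

1. If $d\le2\lceil1/\epsilon\rceil$, keep the members as one group. Otherwise split them uniformly at random into groups of fixed sizes between $\lceil1/\epsilon\rceil$ and $2\lceil1/\epsilon\rceil$.
2. *Edge sampling.* In each group $S$, of size $g$, set
$$\pi_i=\frac{e^{u_i}}{\sum_{j\in S}e^{u_j}},\qquad\tilde\pi_i=\pi_i+\frac\epsilon g,\qquad q_i=\frac{g\,\tilde\pi_i}{\rho(1+\epsilon)} .$$
3. *Experience updating.* Set $a_i=y_i/(\tilde\pi_i\min\{1,q_i\})$ for participants, and $a_i=0$ for the others. With $\eta=\epsilon^2/(4\rho g)$, update every $i\in S$ by
$$u_i\leftarrow u_i+\eta\Big(a_i-\pi_i\sum_{j\in S}a_j\Big).$$

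**Theorem 3** (Regret of CARE). *Let $0<B^2\le s$ and $\epsilon=(B^2/s)^{1/3}$. Without the cloud, CARE has regret at most $4\epsilon$ against $\Theta_B$.*

**Proof.** Scale $\theta\in\Theta_B$ so that $u^*=\log\theta\in[-B/2,B/2]^M$. Fix a group $S$, and put $\pi_i^*=\theta_i/\sum_{j\in S}\theta_j$. The function $\log\pi_i$ is concave in $u$, with gradient $\mathbf e_i-\pi$. Also $\log(\tilde\pi_i/\pi_i)\ge1-\pi_i/\tilde\pi_i=\epsilon/(g\tilde\pi_i)$. Therefore
$$\frac{\tilde\pi_i}{\pi_i^*}\ge1+\log\frac{\tilde\pi_i}{\pi_i^*}\ge1+\frac{\epsilon}{g\tilde\pi_i}-(\mathbf e_i-\pi)^\top(u^*-u).$$
Let $G=\sum_{i\in S}a_i(\mathbf e_i-\pi)$ and $\Sigma=\sum_{i\in S}y_i/\tilde\pi_i^2$. Multiplying by $y_i/\tilde\pi_i$ and summing gives
$$\sum_{i\in S}\Big(\frac{y_i}{\tilde\pi_i}-\frac{y_i}{\pi_i^*}\Big)\le\mathbb E\,G^\top(u^*-u)-\frac\epsilon g\Sigma, \tag{6}$$
where the expectation is over the current participation.

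We have $\|\mathbf e_i-\pi\|^2\le2$, $\min\{1,q_i\}\ge\epsilon/(2\rho)$ and $g\le4/\epsilon$. Splitting into squared mean and variance,
$$\mathbb E\|G\|^2\le(2g+4\rho/\epsilon)\Sigma\le8\rho\Sigma/\epsilon .$$
Thus $\frac\eta2\mathbb E\|G\|^2\le\frac\epsilon g\Sigma$. With $u^+=u+\eta G$, the right side of (6) is at most $\frac1{2\eta}\mathbb E(\|u^*-u\|^2-\|u^*-u^+\|^2)$. Multiplying by $\rho/g$,
$$\frac1{1+\epsilon}\sum_{i\in S}\frac{y_i}{q_i}\le\frac\rho g\sum_{i,j\in S}y_i\frac{\theta_j}{\theta_i}+\frac{2\rho^2}{\epsilon^2}\,\mathbb E\big(\|u^*-u\|^2-\|u^*-u^+\|^2\big).$$

Under a random split, a pair $i\ne j$ has expected weight $\sum_S\frac{|S|(|S|-1)}{d(d-1)}\frac\rho{|S|}\le\frac\rho d$. A pair $i=j$ has weight at most $\rho\epsilon$. Sum over groups and steps, and divide by $\rho MT$. The distances telescope to at most $B^2/(2s\epsilon^2)=\epsilon/2$, so
$$\mathbb E\,\mathrm{Cost}(q)\le(1+\epsilon)\big(\mathbb E\,\mathrm{Cost}(\theta)+3\epsilon/2\big).$$
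The best scores have expected cost at most 1, and the claim follows. ∎

## IV. Worst-Case Mobility

In this section, we prove the lower bounds. We use random environments that ignore the sampler's actions. Averaging yields a deterministic environment, so the competing scores may depend on the random choices.

### A. Settings

*1) Anchors and probes.* Let $h=d/2$. An *active* edge holds $h$ anchors with $y=1$, and $h$ probes. All other edges have $y=0$ and cost nothing.

If the probes receive total probability $Q$, the anchors cost at least $h^2/(K-Q)\ge h^2/K+\rho^2Q/4$. Suppose that the anchors share one score, and that probe $i$ has $\alpha_i\le1$ times that score. These scores cost $K^{-1}(h+\sum\alpha_i)(h+\sum y_i/\alpha_i)$.

After subtracting $h^2/K$ from both costs, we may therefore charge each probe, in each step, as follows:
$$\text{sampler: at least }\ \frac{\rho^2q_i}4+\frac{y_i}{q_i},\qquad\quad\text{scores: at most }\ \frac{\rho\alpha_i}2+\frac{\rho y_i}{\alpha_i}. \tag{7}$$

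**Lemma 2** (Cost of One Window). *Suppose that a probe stays at an active edge for $\ell$ steps. With probability $p_0$ it is silent, with all values 0. With probability $p_1$ it is live, with independent Bernoulli$(\delta)$ values, where $\delta\le1/2$. Suppose that the two cases differ, for this edge, only through the probe's reports in these steps. Then the sampler's expected total charge for the probe is at least*
$$\min\{p_0\rho^2/(8\delta),\ p_1\delta^2\ell^2\}.$$

**Proof.** In the silent run, let $q_t$ be the probe's probabilities, let $Q=\sum_tq_t$, and let $I$ count its participations. Then $\mathbb EI\le\mathbb EQ$. If $\mathbb EQ\ge1/(2\delta)$, the first bound follows from (7).

Otherwise, couple the live run to the silent one. They agree until the probe reports a 1, so the expected charge in the live run is at least
$$\delta\,\mathbb E\Big[(1-\delta)^I\sum_t\frac1{q_t}\Big]\ge\delta\ell^2\,\mathbb E\frac{(1-\delta)^I}Q\ge\delta\ell^2\frac{(1-\delta)^{\mathbb EI}}{\mathbb EQ}\ge\delta^2\ell^2 .$$
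These steps use Cauchy–Schwarz, the joint convexity of $(1-\delta)^I/Q$, and $(1-\delta)^{1/(2\delta)}\ge1/2$. ∎

*2) Parameters.* Take an integer $k\ge1$ and an even $m\ge2^{16}$, and put $\epsilon=(k/s)^{1/3}$. Assume that
$$\delta:=m\epsilon^2\le\tfrac12,\qquad2md^k\le N,\qquad T_g\ge T/(4km). \tag{8}$$
Let $\ell=\lfloor T/(4km)\rfloor$. Since $T/(4km)=\rho/(4m\epsilon^3)\ge1$, we have $\rho/(8m\epsilon^3)\le\ell\le\rho/(4m\epsilon^3)$.

There are at least $\lfloor T/T_g\rfloor\lfloor T_g/\ell\rfloor\ge T/(4\ell)\ge km$ disjoint windows of $\ell$ steps that no cloud aggregation interrupts. Arrange $km$ of them into $k$ consecutive phases. Label the windows of each phase $w=m-1,\dots,0$ in order of time. Outside these windows all values are 0.

*3) Trajectories.* A *site* is a pair $(\mathbf x,o)$ with $\mathbf x\in[d]^k$ and $o\in\{0,\dots,2m-1\}$. Each site owns a team of $h$ anchors, and $h$ probes numbered $1,\dots,h$. We take $\lfloor N/(2md^k)\rfloor$ copies of this system, which use at least half of the devices.

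For each phase $p\in[k]$ and each $r\in\{h+1,\dots,d\}$, draw a hidden digit $J_{p,r}$ uniformly from $\{0,\dots,m-1\}$, independently. Put $J_{p,r}=0$ for $r\le h$.

In window $w$ of phase $p$, each team with $x_p\le h$ and $o\ge m$ occupies an active edge. This edge has one *seat* for each $r>h$. Let $\mathbf x'$ be $\mathbf x$ with its $p$-th coordinate replaced by $r$. The seat is filled by probe number $x_p$ of the site
$$(\mathbf x',\,o-w)\ \text{ if }J_{p,r}\le w,\qquad(\mathbf x',\,o-m)\ \text{ if }J_{p,r}>w .$$
The probe is live if $J_{p,r}=w$, and silent otherwise.

A probe's site and number determine the team that it visits, so no probe is used twice. The unused devices fill the other edges by a fixed rule. Nobody moves within a window. Every phase has at least $M/16$ seats.

### B. Results and Analysis

**Lemma 3** (Repeated Discovery). *Under (8), $R_\infty(T_g)\ge2^{-13}\epsilon$. If $m=2^{16}$, the same bound holds for $R_B(T_g)$ whenever $B\ge C_0\sqrt k+\frac13\log s$, where $C_0$ is an absolute constant.*

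**Proof.** *The sampler.* Fix a seat $r$ in phase $p$, and a window $w\ge m/2$. Given $J_{p,r}\le w$, the earlier history and the current partition are independent of $J_{p,r}$. During the window the edge is isolated, and only one of its probes depends on this digit.

Lemma 2 thus applies with $p_0=w/m\ge1/2$ and $p_1=1/m$. Over the phase, the seat's expected charge is at least
$$\frac m2\min\Big\{\frac{\rho^2}{16\delta},\frac{\delta^2\ell^2}m\Big\}\ge2^{-7}\frac{\rho^2}{\epsilon^2}. \tag{9}$$

*The scores.* Let $H(\mathbf x)=\sum_pJ_{p,x_p}$. At site $(\mathbf x,o)$, give the anchors score $e^{o+H(\mathbf x)}$, and give the probes $2^8\epsilon$ times that score.

At a seat, the digits of the other phases cancel, so $H(\mathbf x')-H(\mathbf x)=J_{p,r}$. The ratio $\alpha$ is therefore $2^8\epsilon\,e^{J_{p,r}-w}$ while $w\ge J_{p,r}$, and $2^8\epsilon\,e^{J_{p,r}-m}$ afterwards. It is at most 1 by (8), and its sum over the windows has expectation at most $3\cdot2^8\epsilon$. By (7), the seat's expected charge is at most
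$$\frac{\rho\ell}2\cdot3\cdot2^8\epsilon+\frac{\rho\ell\delta}{2^8\epsilon}\le\frac58\cdot2^{-8}\frac{\rho^2}{\epsilon^2}. \tag{10}$$

The bound (9) exceeds twice the bound (10) by at least $2^{-9}\rho^2/\epsilon^2$. Sum over at least $kM/16$ seats and divide by $\rho MT=\rho^2Ms$. The regret is at least $2^{-13}k/(s\epsilon^2)=2^{-13}\epsilon$.

*Bounded range.* Let $m=2^{16}$ and fix the digits. Truncate $H$ at distance $m^{3/2}\sqrt k+m$ from its mean over $[d]^k$. The logarithmic scores now have range at most $C_0\sqrt k+\frac13\log s$.

For fixed $(p,r)$, apply Hoeffding's inequality to the coordinates other than $p$. It shows that truncation affects at most a fraction $2e^{-2m}\le e^{-m}$ of the seats with this $(p,r)$. At an affected seat, $H(\mathbf x')-H(\mathbf x)$ stays in $[0,J_{p,r}]$. So $\alpha$ does not increase, and falls by a factor of at most $e^m$. The scores' total expected charge at most doubles, which the calculation above allows. ∎

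*1) Proof of (5).* Take $T_g=T$, $m=2^{16}$ and
$$k=\big\lfloor\min\{(2B/(3C_0))^2,\ \log_d(N/2^{17}),\ 2^{-26}s\}\big\rfloor .$$
Then $k\ge1$ and (8) holds. The condition on $B$ holds because $B\ge\log s$. Since $\log_dM\le19\log_d(N/2^{17})$, Lemma 3 gives (5).

*2) Proof of Theorem 2(b).* Take $k=\lfloor\log_d(N/s^{2/3})\rfloor\ge1$. Since $N/s^{2/3}\ge M^{1/6}$, we have $k\ge c\log_dM$. Let $m$ be the largest even integer not exceeding $\epsilon^{-2}/2$.

As $k\le A\log_2s$, we have $m\ge\max\{2^{16},\epsilon^{-2}/4\}$ for large $s$. Also $2m\le s^{2/3}$, and $T/(4km)\le\rho/\epsilon\le T_g$. Hence (8) holds and Lemma 3 applies.

*3) The baseline in Theorem 2.* This is a standard rare-event argument, similar to that of [11] for stratified sampling. Keep every edge active and every device still. Put $\epsilon=s^{-1/3}$, $\ell=T$ and $\delta=4\epsilon^2$. Make each probe live independently with probability $2^{-10}$.

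For any $T_g$, Lemma 2 charges the sampler at least $\rho^2/(64\epsilon^2)$ per probe. Give live probes $\alpha=2\epsilon$ and silent probes $\alpha=1/s$. These scores lie in $\Theta_{\log s}$, and their expected charge per probe is at most $3\cdot2^{-10}\rho^2/\epsilon^2+\rho^2/2$. The regret is therefore at least $c\epsilon$.

## V. Related Work

### A. Hierarchical Federated Learning

Feng et al. [12] and Chen et al. [13] study how mobility affects the convergence of HFL. Zhang et al. [1] introduce the cost, the portable scores and the per-edge normalization used here, but give no regret bound. Cesa-Bianchi et al. [16] study online learners that share feedback over a fixed network. In our setting, the adversary's trajectories determine both the loss and the flow of information.

### B. Device Sampling

Chen et al. [14] derive optimal probabilities when the current norms are known. Ribero et al. [15] optimize long-run participation rates under intermittent availability.

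The closest work is that of Borsos et al. [2]. For one fixed group and one draw per step, their pseudo-regret bound is $74s^{-1/3}$ in our normalization. Zeng et al. [3] extend this approach to independent sampling with a budget. Zhao et al. [4] bound dynamic regret, and leave the analysis of changing availability for future study. All three use a central learner and a fixed group.

Appendix A borrows two further ideas. The reduction from adversarial to Bayesian regret follows Bubeck et al. [10]. The use of matrix potentials for pairwise comparisons, with a logarithmic cost for thresholds, follows Hazan et al. [8], whose learner is centralized.

## VI. Conclusion

For edges of equal size and capacity, device-carried experience comes within a logarithmic factor of cloud-shared experience in worst-case regret. With many small edges, a factor $(\log M)^{1/3-o(1)}$ is unavoidable. In the regime of Theorem 2, it persists against unrestricted scores as long as $T_g\ge\rho s^{1/3}$.

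The results concern sampling cost. We prove no new convergence theorem for the trained model and report no experiments. Three questions remain open:

- For unrestricted scores, the factor without the cloud lies between about $(\log_dM)^{1/3}$ and $\log M$.
- The critical cloud period for bounded scores is undetermined.
- We have no efficient version of the samplers in the appendices.

## Appendix A: Proof of the Second Upper Bound in Theorem 1

*1) Reduction to a known prior.* Only scores of expected cost at most 1 matter. Write $u=\log\theta$, sort its entries, and shrink every consecutive gap larger than $\log s$ to $\log s$. Each ratio $\theta_j/\theta_i$ either does not increase or ends at most $1/s$. Next, shift $u$ and round it down to multiples of $1/s$, which multiplies each ratio by at most $e^{1/s}$. By (2), at a loss of $O(1/s)$ we may assume
$$u\in([0,\bar B]\cap s^{-1}\mathbb Z)^M .$$

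Our samplers replace each report $y$ by a Bernoulli$(y)$ bit. Costs are linear in $y$, so we may treat these bits as the values chosen by a randomized environment. Our samplers also draw $q$ from a fixed finite set. There are then finitely many pairs of a deterministic environment and a vector $u$.

The shared seed makes the set of achievable regret vectors convex. By the minimax theorem, it suffices to find, for each prior on these pairs, a sampler with small average regret. Expectations below include the prior.

*2) The sampler.* Fix $\epsilon\in[1/s,1]$. Let $\mathcal F_n^t$ be the information used by the edge, specified below. For $i\in\mathcal M_n^t$, let $\mu_i=\mathbb E[y_i^t\mid\mathcal F_n^t]$. Let $\sigma_i$ be $\max\{\sqrt{\mu_i},\epsilon\}$ rounded up to a multiple of $1/\lceil s\rceil$. Then $\epsilon\le\sigma_i\le1$ and
$$0\le\sigma_i-\mu_i/\sigma_i\le2\epsilon,\qquad\sigma_i-\mu_i/\sigma_i\le2/s\ \text{ if }\sigma_i>2\epsilon. \tag{11}$$

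The edge plays $q_i=K\sigma_i/\sum_j\sigma_j\ge\sigma_i/\rho$. It discards reports at random so that each value is kept with probability exactly $\sigma_i/\rho$. Let $\xi_i^t=1$ if the value is kept and equals 1, and let $\xi_i^t=0$ otherwise.

*3) Notation.* For an array $\chi$ indexed by steps and ordered pairs, write
$$\langle\chi\rangle=\frac1{dMT}\,\mathbb E\sum_{t,n}\ \sum_{i,j\in\mathcal M_n^t}\chi_{ij}^t,\qquad x_{ij}=u_i-u_j+\log\frac{\sigma_j}{\sigma_i},$$
$$Y(\chi)=\Big\langle\frac{\sigma_j}{\sigma_i}y_i\chi\Big\rangle,\qquad P'(\chi)=\Big\langle\frac{\sigma_j}{\sigma_i}\mu_i\chi\Big\rangle,\qquad P(\chi)=\langle\sigma_i\sigma_j\chi\rangle .$$
A function $f$ stands for the array $f(x_{ij})$. A subscript $E$ restricts the sum to a set of pairs defined by conditions on $(\sigma_i,\sigma_j)$.

By (2), the average regret is exactly $Y(1-e^{-x})$. Also $x_{ji}=-x_{ij}$ and $|x_{ij}|\le D:=2\bar B$.

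If $f(x)=\int e^{\mathrm i\omega x}\hat f(d\omega)$, let $\|f\|_*$ be the total variation of $\hat f$. This norm is invariant under translation and is at least $\sup|f|$. Put $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$, so that $1-e^{-x}\le\operatorname{clip}(x)\le e^x-1$. For $a\ge2$, define
$$\psi_a(x)=\operatorname{clip}(x)-\operatorname{clip}(x-a-1)-1 .$$
Then $|\psi_a|\le1$, and $\psi_a=\operatorname{clip}$ on $(-\infty,a]$. The function $\psi_a+1=\mathbb 1_{[0,a+1]}*\mathbb 1_{[-1,1]}$ has Fourier transform bounded by $\min\{a+1,2/|\omega|\}\min\{2,2/|\omega|\}$. Hence $\|\psi_a\|_*\le C\log a$.

*4) From pairs to matrices.* Given real variables $\zeta_i^t$, let $X^t(\omega)$ be block diagonal with entries $d^{-1}\zeta_i(\sigma_j/\sigma_i)^{1+\mathrm i\omega}\mathbb 1_E$. These matrices do not involve $u$. Bounding by the Frobenius norm gives
$$\|X_n^t(\omega)\|^2\le d^{-1}\sum_{i\in\mathcal M_n^t}\zeta_i^2/\sigma_i^2 .$$
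The vector $(e^{\mathrm i\omega u_i})_i$ has squared length $M$, and therefore
$$\Big|\Big\langle\frac{\sigma_j}{\sigma_i}\zeta_if(x_{ij})\mathbb 1_E\Big\rangle\Big|\le\frac{\|f\|_*}T\,\sup_\omega\mathbb E\Big\|\sum_tX^t(\omega)\Big\|. \tag{12}$$

*5) The bound.* Let $\mathcal F_n^t$ record $\mathcal M_n^t$ and the meetings in the past of $(t,n)$, with their members and bits $\xi$. Devices can carry this record. It contains the record of every meeting in that past, and so determines their values of $\mu$ and $\sigma$.

Take $\zeta_i=\rho\xi_i/\sigma_i-\mu_i$. Its conditional mean is 0, its conditional variance is at most $\rho\mu_i/\sigma_i\le\rho\sigma_i$, and $|\zeta_i|\le\rho/\sigma_i$. Lemma 1 thus applies with $v=\rho/\epsilon$ and $b=\rho/\epsilon^2$.

The sampling coins are fresh, so with $E$ the set of all pairs, the left side of (12) is $|Y(f)-P'(f)|$. By antisymmetry, $P(\psi_D)=P(\operatorname{clip})=0$, and (11) gives $P'(\psi_D)\le2\epsilon$. Hence
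$$Y(1-e^{-x})\le Y(\psi_D)\le2\epsilon+C\log D\left(\sqrt{\frac{\log M}{s\epsilon}}+\frac{\log M}{s\epsilon^2}\right).$$
With $\epsilon^3=\log M\log^2D/s$, the right side is $O(\epsilon)$. If this $\epsilon$ exceeds 1, uniform sampling suffices. ∎

## Appendix B: Proof of Theorem 2(a)

Use steps 1–4 of Appendix A with $B=\infty$ and $\epsilon=s^{-1/3}$. Now let $\mathcal F_n^t$ record $\mathcal M_n^t$, and all partitions and bits $\xi$ up to the last cloud aggregation. Constants may depend on $A$ and $\gamma$. Each $u_i$ takes $s^{O(1)}$ values, and $\log D=O(\log s)$.

Order the pairs $(t,i)$ lexicographically. Let $\mathcal H_i^t$ record all partitions through step $t$ and all bits before $(t,i)$. Put $\nu_i=\mathbb E[y_i^t\mid\mathcal H_i^t]$, and define $V$ like $Y$ with $\nu_i$ in place of $y_i$. Note that $\mathbb E[\nu_i\mid\mathcal F_n^t]=\mu_i$ for $i\in\mathcal M_n^t$.

*1) The effect of delay.* Take $\zeta_i=\nu_i-\mu_i$ in (12). Its conditional variance given $\mathcal F_n^t$ is at most $\mu_i\le\sigma_i^2$.

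Split the steps into residue classes modulo $T_g$. Each class has at most $2T/T_g$ steps, and a cloud aggregation separates any two of them. Lemma 1 applies to each class with $v=1$ and $b=1/\epsilon$. Summing over the classes,
$$\frac1T\,\mathbb E\Big\|\sum_tX^t(\omega)\Big\|\le3\sqrt{\frac{T_g\log2M}T}+\frac{T_g\log2M}{\epsilon T}.$$
Since $T_g/T\le\epsilon^2s^{-\gamma}$, we obtain
$$|V_E(f)-P'_E(f)|\le C\kappa\|f\|_*,\qquad\kappa:=\epsilon s^{-\gamma/2}\log s. \tag{13}$$

*2) An entropy bound.* Let $\phi_i^t(z)$ be bounded and $\mathcal H_i^t$-measurable for each $z\in[L]^M$. Let $Z\in[L]^M$ depend only on $u$ and independent auxiliary randomness.

Given $\mathcal H_i^t$, the bit $\xi_i^t$ is Bernoulli$(\sigma_i\nu_i/\rho)$. So
$$S(z)=\sum_{t,i}\big[\xi_i\phi_i(z)-\rho^{-1}\sigma_i\nu_i(e^{\phi_i(z)}-1)\big]$$
satisfies $\mathbb Ee^{S(z)}\le1$, and $\mathbb ES(Z)\le\log\sum_z\mathbb Ee^{S(z)}\le M\log L$. Averaging over the fresh coins and dividing by $Ms$ gives
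$$\big\langle\sigma_i\big[y_i\phi_i(Z)-\nu_i(e^{\phi_i(Z)}-1)\big]\big\rangle\le\frac{\log L}s. \tag{14}$$

Suppose that $\chi_{ij}(z)\in[-1,1]$ is $\mathcal H_i^t$-measurable and vanishes when $\sigma_i<\tau$. For $0<\lambda\le\tau^2$, take $\phi_i=\pm\lambda\sigma_i^{-2}d^{-1}\sum_j\sigma_j\chi_{ij}$. Then $|\phi_i|\le1$, so $e^{\phi_i}-1\le\phi_i+\phi_i^2$. Also $\langle\sigma_i\nu_i\phi_i^2\rangle\le\lambda^2\langle\nu_i\sigma_i^{-3}\mathbb 1[\sigma_i\ge\tau]\rangle\le\lambda^2/\tau$. Hence
$$|Y(\chi(Z))-V(\chi(Z))|\le\frac\lambda\tau+\frac{\log L}{\lambda s}. \tag{15}$$

*3) Three consequences.* Call a device *heavy* in a step if $\sigma_i\ge\sqrt\epsilon$, and *light* otherwise.

First, suppose that $i$ is heavy on $E$. Apply (15) to $f\mathbb 1_E/\|f\|_*$ with $Z=u$, $\tau=\sqrt\epsilon$ and $\lambda=s^{-7/12}$. Its right side is $O(s^{-5/12}\log s)=O(\kappa)$. With (11) and (13),
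$$|Y_E(f)-P_E(f)|\le C\kappa\|f\|_*. \tag{16}$$

Second, $\cos(\omega x_{ij}+\varphi)$ is a sum of four terms $\pm g_1(\omega u_i)g_2(\omega u_j)g_3(\omega\log(\sigma_j/\sigma_i)+\varphi)$, where each $g$ is a sine or cosine. In each term, replace the first two factors by independent random signs with those means. This uses two signs per device and preserves $Y_E$ and $V_E$. Now (15), with $L=4$, $\tau=\epsilon$ and $\lambda=\epsilon^2$, bounds the discrepancy of each term by $3\epsilon$. Thus, for every $E$ and real $f$,
$$|Y_E(f)-V_E(f)|\le12\epsilon\|f\|_*. \tag{17}$$

Third, let $a=\frac\gamma2\log s\ge6$, $\chi_{ij}=\mathbb 1_E\mathbb 1[x_{ij}\ge a]$ and $\beta_{ij}=\epsilon^2\sigma_j/\sigma_i^2\le1$. In (14), take $Z=u$ and $\phi_i=\frac a{2d}\sum_j\beta_{ij}\chi_{ij}$. Convexity gives $e^{\phi_i}-1\le e^{a/2}d^{-1}\sum_j\beta_{ij}\chi_{ij}$. So $\frac a2Y(\chi)\le e^{a/2}V(\chi)+C\epsilon\log s$, and
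$$Y_E(\mathbb 1[x\ge a])\le e^{a/2}V_E(\mathbb 1[x\ge a])+C\epsilon. \tag{18}$$

*4) The bound.* Split the pairs into LL, HH, LH and HL according to the types of $i$ and $j$.

For two light devices, $Y_{LL}(1-e^{-x})\le Y_{LL}(1)=P'_{LL}(1)\le\epsilon$. For two heavy devices, (16) and antisymmetry give $Y_{HH}(1-e^{-x})\le Y_{HH}(\psi_D)\le C\kappa\log s=O(\epsilon)$.

For mixed pairs, define
$$F(x)=\psi_a(x)+e^{a/2}\big(1+\psi_D(x-a+1)\big).$$
We have $F\ge-1$ and $\kappa\|F\|_*\le C\kappa s^{\gamma/4}\log s=O(\epsilon)$. On $[-D,D]$,
$$1-e^{-x}\le\psi_a+2\cdot\mathbb 1[x\ge a],\qquad\psi_a+2e^{a/2}\mathbb 1[x\ge a]\le F\le e^x-1 .$$
The last inequality holds for $x\le a-2$ because $F=\operatorname{clip}$ there. For $x>a-2$, it follows from $1+2e^{a/2}\le e^{a-2}-1$.

Applying (17) and (18), and then (13) and (11),
$$Y_{LH}(1-e^{-x})\le V_{LH}(F)+C\epsilon\log a\le P_{LH}(F)+C'\epsilon\log a .$$
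Exchanging $i$ and $j$, and applying (16),
$$P_{LH}(F)=P_{HL}(F(-x))\le Y_{HL}(F(-x))+O(\epsilon)\le-Y_{HL}(1-e^{-x})+O(\epsilon).$$
Adding the four classes gives $Y(1-e^{-x})=O(\epsilon\log a)=O(s^{-1/3}\log\log s)$. ∎
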